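# Descent Supermartingales Are Complete, up to Rewriting, for Fault-Tolerant Termination of Finitely Branching Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Fu, Chatterjee and Goharshady prove almost-sure termination of a probabilistic program by giving each loop a descent supermartingale (DSM). We determine which programs can be verified in this way if they may first be rewritten, by changing the loop structure and adding variables and deterministic steps with arbitrary arithmetic. For distributions of finite support, these are exactly the programs that still terminate almost surely when an adversary overrides random outcomes in a small enough positive fraction of the steps. The critical fault rate equals the supremum of the drift-to-spread ratios of DSM proofs, and two nested loops suffice to approach it.

An equivalent condition is that the sets of diverging random streams have Hausdorff dimension bounded away from 1. Non-negative DSMs require the same of packing dimension, and we give an affine program that separates the two. Finally, provability up to rewriting is $\Sigma^0_3$-complete for affine programs with finite rational distributions.

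## 1 Introduction

***Termination of probabilistic programs.*** A probabilistic program is almost-surely (a.s.) terminating if it halts with probability 1 under every scheduler. The standard certificate is a ranking supermartingale, a non-negative function whose expected value drops at every step [3, 4].

***Descent supermartingales.*** Ferrer Fioriti and Hermanns [2] proposed a rule that treats nested loops one at a time. Huang et al. [1] showed that it is unsound and repaired it using DSMs. A DSM has bounded differences and drops in expectation at every step. It needs a lower bound only when the body of its own loop is entered, so it may become arbitrarily negative in inner loops.

***The question.*** The conditions on a DSM were chosen to make a concentration argument work, and [1] proves that they are sufficient for a.s. termination. We ask what property of a program they actually express. We also ask whether negative values make more programs provable, or only make certificates easier to find. To keep the answers independent of how a program is laid out, we allow it to be rewritten first.

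***Our contributions.*** Our results concern programs with demonic non-determinism and finitely supported distributions, and proofs that use a DSM for every loop.

1. First, we show that a DSM proof guarantees termination even when random outcomes are corrupted at a positive rate (Section 4).
2. Second, as our main result, we prove the converse with the exact rate. Every program that tolerates a positive fault rate can be rewritten, using arbitrary arithmetic operations, into two nested loops with a DSM proof (Section 5).
3. Third, we characterize the same programs by Hausdorff dimension (Section 6).
4. Fourth, we give an affine program with linear DSMs such that no rewriting has a non-negative DSM proof. Thus nesting depth two is both sufficient and necessary (Section 7).
5. Finally, we show that provability up to rewriting is $\Sigma^0_3$-complete for affine programs with rational probabilities. Consequently, the rewriting and its certificates cannot always be primitive recursive (Section 8).

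## 2 Preliminaries

### 2.1 Martingales

We use the following form of the Azuma–Hoeffding inequality [10]. Let $M_t$ be a martingale with $M_0=0$ such that each increment, conditionally on the past, lies in an interval of length 1. Then

$$\mathbb P(M_t\ge\lambda)\le e^{-2\lambda^2/t}\qquad(\lambda>0).\tag{1}$$

Applying (1) to $\pm M$ and using the Borel–Cantelli lemma gives $M_t=o(t)$ a.s.

### 2.2 Syntax and Semantics

We use the language of [1]. Programs are built from **skip**, assignments, sequencing, **while**, and branching on a predicate, on **prob**$(p)$, or on a non-deterministic choice $\star$. Program variables are integers. Assignments may contain sampling variables, which are drawn afresh at each step. As in the theoretical part of [1], arbitrary arithmetic operations are allowed. A program is *affine* if all its expressions are affine. **Except in Proposition 9, all distributions have finite support.**

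A *configuration* consists of a label and a valuation. Execution starts at label $\ell_{\rm in}$ and terminates at $\ell_{\rm out}$, after $T\le\infty$ steps. A non-terminal configuration has one or two *actions*, and each action $\alpha$ gives a distribution $p_\alpha$ on configurations. We write $\mathbb E_\alpha f$ for the mean of $f$ under $p_\alpha$, and call the members of its support *successors*. Only $\star$-labels have two actions, each with a single successor.

A configuration is *reachable* if a finite sequence of successors leads to it from $(\ell_{\rm in},\nu)$ for some valuation $\nu$. Unfolding all actions and successors from $(\ell_{\rm in},\nu)$ gives the *execution tree* from $\nu$.

### 2.3 Descent Supermartingales

A configuration is *in* a loop $W$ if its label is the head of $W$ or lies in its body.

**Definition 1 (DSM-maps [1]).** A *DSM-map* for $W$ is a real function $\eta$ on configurations for which there are $\epsilon>0$ and $a,b,c\in\mathbb R$ such that, for every reachable $s$ in $W$ and every action $\alpha$ at $s$:

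- *(bounded differences)* $a\le\eta(s')-\eta(s)\le b$ for every successor $s'$;
- *(strict decrease)* $\mathbb E_\alpha\eta\le\eta(s)-\epsilon$;
- *(well-foundedness)* $\eta(s)\ge c$ if $s$ is at the head of $W$ and satisfies its guard.

A *DSM proof* of a program gives a DSM-map $\eta_W$ for every loop $W$. It is *non-negative* if each $\eta_W$ is non-negative at all reachable configurations in the body of $W$.

These are conditions (D1)–(D5) of [1], with the reachable set as the invariant. The assignment axiom in the proof system of [1], as printed, bounds only the expected difference. We follow their definition of DSM-maps, which bounds every difference.

## 3 Problem Statement

A DSM proof may fail to exist for superficial reasons.

**Example 2.** Every run of

`while x ≥ 1 do if ⋆ then x := x−1 else x := 0 fi od`

terminates. Suppose $\eta$ is a DSM-map, and let $x\ge1$. The first branch forces $\eta(\ell_{\rm in},x)-\eta(\ell_{\rm in},0)\ge3\epsilon x$, while the second bounds this difference by $3|a|$. So there is no DSM-map.

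***Implementations.*** Let $Q$ be a program whose variables include those of $P$, and in which some labels are *marked*. We say that $Q$ *implements* $P$ if:

1. every unmarked label is a predicate test, a **skip**, or an assignment without sampling variables;
2. no run takes infinitely many consecutive unmarked steps before terminating;
3. for each $\nu$, contracting the unmarked steps in the execution tree of $Q$ gives a tree isomorphic to that of $P$, with the same actions and probabilities. Here $Q$ starts from $\nu$, with its extra variables set to 0.

Thus the marked steps of $Q$ are the steps of $P$. The two programs may have unrelated loop structures. Every program implements itself, with all labels marked. We call $P$ *DSM-provable* if some implementation of it has a DSM proof.

***Margins.*** The *spread* of $\eta$ under an action is $\max\eta-\min\eta$ over its successors. A DSM proof of an implementation has *margin* $\delta$ if, at every reachable marked step in every loop $W$, the map $\eta_W$ has spread at most 1 and expected decrease at least $\delta$. Every DSM proof can be rescaled to have a positive margin: choose common parameters $\epsilon$ and $a<b$, and divide by $b-a$.

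***Faults.*** At each step of $P$, an *adversary* chooses an action and then sees the randomly drawn successor. It may replace this successor by any other successor of the same action, which counts as one *fault*. It may use the history and private randomness, but it does not see future draws. Let $F_t$ be the number of faults in the first $t$ steps.

**Definition 3 (Tolerance).** The *tolerance* $\tau(P)$ is the infimum of all $\delta\ge0$ for which some initial valuation and adversary achieve

$$\mathbb P\Big(T=\infty\ \text{ and }\ \limsup_{t\to\infty}F_t/t\le\delta\Big)>0,$$

with $\inf\emptyset=\infty$. We call $P$ *fault-tolerant* if $\tau(P)>0$.

A fault-tolerant program is a.s. terminating, since the adversary may make no faults. Our problem is to relate tolerance to DSM-provability.

## 4 What a DSM Proof Guarantees

Let $Q$ implement $P$ and have a DSM proof with margin $\delta$. Through the tree isomorphism, an adversary for $P$ also drives $Q$. Faulty runs visit only reachable configurations.

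For each loop $W$ of $Q$, define a process $M^W$ with $M^W_0=0$, indexed by marked steps. At a marked step in $W$ with action $\alpha$, its increment is $\eta_W(q')-\mathbb E_\alpha\eta_W$, where $q'$ is the *drawn* successor. At other marked steps the increment is 0. Then $M^W$ is a martingale that satisfies (1).

**Lemma 4.** For every non-terminating run there are a loop $W$ and a constant $C$ such that

$$M^W_t+F_t\ \ge\ \delta t-C\tag{2}$$

for infinitely many $t$. If the proof is non-negative, then (2) holds for all large $t$.

*Proof.* Some loop head is visited infinitely often. Choose such a loop $W$ for which no enclosing loop has this property. After leaving $W$, a run can return to it only through the head of an enclosing loop. So the run eventually stays in $W$, and from then on the guard holds at every visit to the head.

From that point, unmarked steps decrease $\eta_W$. A marked step changes $\eta_W$ by at most $-\delta$, plus the increment of $M^W$, plus 1 if there is a fault. Hence, at any later configuration preceded by exactly $t$ marked steps,

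$$\eta_W\le C'-\delta t+M^W_t+F_t$$

for a constant $C'$. The left side is bounded below at visits to the head, and these occur for infinitely many $t$. In a non-negative proof it is bounded below at all these configurations. ∎

**Theorem 5 (Soundness under faults).** Suppose an implementation of $P$ has a DSM proof with margin $\delta$. Under every adversary, almost every non-terminating run satisfies $\limsup F_t/t\ge\delta$. Hence $\tau(P)\ge\delta$. If the proof is non-negative, the same holds with $\liminf$ in place of $\limsup$.

*Proof.* There are finitely many loops, and a.s. $M^W_t=o(t)$ for each of them. Apply Lemma 4. ∎

This already rules out some simple programs. Consider a loop whose $n$-th iteration counts down from $n$ and then tosses a fair coin, halting on tails. Its expected termination time is finite. However, overriding every tail costs only $O(\sqrt t)$ faults in $t$ steps. So its tolerance is 0, and no implementation of it has a DSM proof.

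## 5 Our Completeness Result

In this section we prove the converse of Theorem 5. We define the reserve of faults that the adversary needs to keep $P$ running when it earns $\delta$ faults per step. A finite reserve yields an attack. An infinite reserve yields a DSM proof.

### 5.1 The Reserve Function

Fix $\delta>0$. For a function $f$ with values in $[0,\infty]$ and an action $\alpha$, define the *clipped* function on the successors of $\alpha$ by

$$f^\alpha(s')=\min\Big\{f(s'),\ 1+\min_{\operatorname{supp}p_\alpha}f\Big\}.$$

The two terms correspond to accepting $s'$ and to paying one fault for the best successor.

Set $u_k(s)=\infty$ for terminal $s$ and all $k$. For non-terminal $s$, set

$$u_0(s)=0,\qquad u_{k+1}(s)=\max\Big\{0,\ \min_\alpha\mathbb E_\alpha u_k^\alpha-\delta\Big\}.\tag{3}$$

The right side of (3) is built from finitely many minima, maxima and positively weighted sums. It is therefore monotone and commutes with increasing limits. Since $u_0\le u_1$, the sequence increases to a fixed point $u$ of (3).

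**Lemma 6.** Suppose $u$ is finite at some reachable configuration. Then, from some valuation, there is an adversary under which $P$ never terminates and $\limsup F_t/t\le\delta$ a.s. Its actions depend only on the time and the current configuration.

*Proof.* The adversary first forces a path to that configuration, using finitely many faults. At a configuration $s_t$ with $u(s_t)<\infty$, it chooses an action $\alpha$ that minimizes $\mathbb E_\alpha u^\alpha$. Then

$$\mathbb E_\alpha u^\alpha\le u(s_t)+\delta,$$

so $\mu=\min_{\operatorname{supp}p_\alpha}u$ is finite. If the drawn successor $s'$ has $u(s')>\mu+1$, the adversary replaces it by a successor of value $\mu$. Otherwise it accepts $s'$.

Thus $u$ stays finite, and the run never terminates. In both cases,

$$u(s_{t+1})+(F_{t+1}-F_t)=u^\alpha(s')\le u(s_t)+\delta+\xi_t,$$

where $\xi_t=u^\alpha(s')-\mathbb E_\alpha u^\alpha$. Since $u^\alpha$ takes values in $[\mu,\mu+1]$, the partial sums of the $\xi_t$ satisfy (1). Summing and using $u\ge0$ gives $F_t\le\delta t+o(t)$ a.s. ∎

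### 5.2 Constructing the DSM Proof

**Lemma 7.** Suppose that for every reachable $s$ there is a $k$ with $u_k(s)\ge1$. Then for every $0<\delta'<\delta$, some implementation of $P$ of the form shown in Figure 1 has a DSM proof with margin $\delta'$.

```
    pc := ℓ_in;
A:  while pc ≠ ℓ_out do
B:      g := 0;
C:      k := H(s);
D:      while pc ≠ ℓ_out and g < m and k ≥ 1 do
            STEP
        od
    od
```

*Figure 1. The implementation $Q$. The tuple $s$ consists of $pc$ and the variables of $P$, and $m$ is a positive integer constant.*

*Proof.* ***The operations.*** For reachable non-terminal $s$, let $H(s)$ be the least $k$ with $u_k(s)\ge1$. Note that $H(s)\ge1$. For $k\ge1$ and a successor $s'$ of $s$ under $\alpha$, let

$$\varphi(s,k,s')=\mathbb E_\alpha u_{k-1}^\alpha-u_{k-1}^\alpha(s').$$

If $u_{k-1}$ is infinite at all successors of $\alpha$, set $\varphi=0$ instead. At $\star$-labels $\varphi=0$ under both actions, so the notation need not mention $\alpha$.

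Under each action, $\varphi$ has mean 0 and spread at most 1. In particular $|\varphi|\le1$. Define the bounded integer function

$$G(s,k,s')=\big\lceil m\,(\varphi(s,k,s')-\delta)\big\rceil .$$

On all other arguments, set $H=1$ and $G=0$.

***The program.*** The block STEP branches on $pc$ and then does the following.

1. At a marked label, it makes the choice that $P$ makes at $pc$, and records the result in a new variable $o$. For an assignment `x := e`, it executes `o := e`. For a test of any kind, including a loop guard, it performs the same test and sets $o$ to 1 or 0 in the two branches. For **skip**, it executes **skip**. Now $s$ and $o$ determine the successor $s'$.
2. It executes `g := g + G(s,k,s′)` and `k := k − 1`.
3. It updates $s$ to $s'$.

Only the first label of item 1 is marked. Every outer iteration executes STEP at least once, and every STEP simulates one step of $P$. So $Q$ implements $P$.

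***An invariant.*** At every visit to label D,

$$k\ge0\quad\text{and}\quad g/m+u_k(s)\ge1.\tag{4}$$

This holds on arrival from C. Suppose it holds when STEP begins. Then $g<m$, so $u_k(s)>0$, and (3) gives $u_k(s)\le\mathbb E_\alpha u^\alpha_{k-1}-\delta$ for the action taken. If $u_{k-1}(s')=\infty$, then (4) is preserved trivially. Otherwise the new value $g'$ satisfies

$$\frac{g'}m+u_{k-1}(s')\ \ge\ \frac gm+\mathbb E_\alpha u^\alpha_{k-1}-\delta+\big(u_{k-1}(s')-u^\alpha_{k-1}(s')\big)\ \ge\ \frac gm+u_k(s)\ \ge\ 1 .$$

This proves (4). Since $u_0$ vanishes at non-terminal configurations, it follows that

$$\text{if the inner loop exits with } pc\ne\ell_{\rm out},\text{ then } m\le g<m+\sup|G|.\tag{5}$$

***The outer map.*** Define $\eta_0=g/m$, with two exceptions.

- At B, and at A when $pc\ne\ell_{\rm out}$, let $\eta_0=1$.
- After the marked step and before the update of $g$, let $\eta_0=(g+G(s,k,s'))/m$. Here $s'$ is determined by the current label and valuation.

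At a marked step, $\eta_0$ has expected decrease at least $\delta-1/m$ and spread at most $1+1/m$. At B it decreases by 1. From D to A it is unchanged if $pc=\ell_{\rm out}$, and otherwise it drops by a bounded non-negative amount, by (5). Every other step leaves it unchanged. So $\eta_0$ has bounded differences. It is well-founded because it equals 1 whenever the outer guard holds at A.

***The inner map.*** Define $\eta_1=\delta(k-1)$ after the marked step and before the update of $k$, and $\eta_1=\delta k$ elsewhere. This map decreases by $\delta$ at marked steps, with spread 0, and is unchanged at other steps of the inner loop. It is well-founded because the inner guard includes $k\ge1$.

***Strict decrease at the remaining labels.*** For the inner loop, let $S$ be the set of marked labels. For the outer loop, let $S$ also contain B. In both cases $S$ meets every cycle in the control flow graph of the loop.

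Let $\operatorname{len}(\ell)$ be the maximum length of a path from $\ell$ that stops on first reaching $S$ or the exit of the loop. Then $0\le\operatorname{len}\le N$, where $N$ is the number of labels of $Q$. Add $\theta\cdot\operatorname{len}(\ell)$ to the map of that loop, for a small $\theta>0$.

Each step from a label outside $S$ now decreases the map by at least $\theta$. At labels in $S$, expected decreases and spreads change by at most $\theta N$. So for large $m$ and small $\theta$, both maps are DSM-maps. After rescaling, their margin is at least

$$\frac{\delta-1/m-\theta N}{1+1/m+\theta N},$$

which exceeds $\delta'$ for suitable $m$ and $\theta$. ∎

**Theorem 8 (Completeness).** For every program $P$ with finitely supported distributions,

$$\tau(P)=\sup\{\delta>0:\ \text{some implementation of $P$ has a DSM proof with margin }\delta\},$$

where $\sup\emptyset=0$. The supremum is unchanged if only implementations of the form in Figure 1 are allowed. In particular, $P$ is DSM-provable if and only if it is fault-tolerant.

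*Proof.* Theorem 5 gives "$\ge$". Conversely, let $0<\delta'<\delta<\tau(P)$. By Lemma 6, the reserve $u$ for the rate $\delta$ is infinite at every reachable configuration. Lemma 7 then gives a proof with margin $\delta'$. ∎

*Remark (Effectivity).* Suppose $P$ has computable operations and rational probabilities, and take $\delta$ rational. Then (3) computes $H$ and $G$ on every argument that occurs in a run of $Q$.

*Remark (Arbitrary loop entries).* The modular rule of [1] treats each loop from every valuation. To obtain this stronger form, replace the test $pc\ne\ell_{\rm out}$ at A, and in the definition of $\eta_0$, by "$s$ is a reachable non-terminal configuration of $P$". The proof is unchanged, but this guard need not be decidable.

### 5.3 Finite Support Is Necessary

**Proposition 9.** Let the support of $r$ be the set of positive integers. The program

`while x ≥ 1 do y := r; while y ≥ 1 do y := y−1 od; x := x−1 od`

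has infinite tolerance but is not DSM-provable.

*Proof.* Every run terminates, so the tolerance is infinite. Suppose an implementation $Q$ with $K$ loops has a DSM proof. Start it with $x=K+1$, so that each run has at most $K+1$ random steps. For a statement $R$ of $Q$, let $\operatorname{rk}(R)$ be the supremum of the ordinal ranks of the execution trees of $R$ that arise.

Atomic statements have rank at most 1, a branch adds at most 1, and $\operatorname{rk}(R_1;R_2)\le\operatorname{rk}(R_2)+\operatorname{rk}(R_1)$.

In a loop $W$, all but $K+1$ steps decrease $\eta_W$ by at least $\epsilon$, and the others increase it by a bounded amount. So after a number of steps that depends only on the entry configuration, well-foundedness prevents any further entry into the body. Hence $\operatorname{rk}(W)\le1+\operatorname{rk}(\text{body})+\omega$.

By induction, $\operatorname{rk}(Q)<\omega\cdot(K+1)$. But the tree of the original program has rank at least $\omega\cdot(K+1)$, and contracting steps cannot increase rank. ∎

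## 6 A Characterization by Dimension

We now describe the DSM-provable programs without reference to faults.

***Random streams.*** A *letter* gives a value to every sampling variable and an outcome to every **prob** statement. Let $\Sigma$ be the finite set of letters of positive probability, and let $\pi$ be their distribution, extended multiplicatively to words. We include an unused fair coin, so that $|\Sigma|\ge2$. Every step of $P$, including a deterministic step, consumes one letter.

For a valuation $\nu$ and a deterministic scheduler $\sigma$, let $\operatorname{Div}(\nu,\sigma)\subseteq\Sigma^{\mathbb N}$ be the set of streams on which $P$ does not terminate.

***Dimension.*** Following Billingsley [18], the distance between distinct streams is $\pi(w)$, where $w$ is their longest common prefix. The whole space then has dimension 1.

- The Hausdorff dimension $\dim_H A$ is the infimum of all $d>0$ such that $A$ has covers by cylinders $[w]$ with $\sum\pi(w)^d$ arbitrarily small.
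- The upper box dimension of $A$ is the infimum of all $d>0$ such that $O(\rho^{-d})$ sets of diameter at most $\rho$ cover $A$, as $\rho\to0$.
- The packing dimension $\dim_P A$ is the infimum of all $d$ such that $A$ is a countable union of sets of upper box dimension at most $d$.

Let $\Delta_H(P)$ and $\Delta_P(P)$ be the suprema of $\dim_H\operatorname{Div}(\nu,\sigma)$ and $\dim_P\operatorname{Div}(\nu,\sigma)$ over $\nu$ and $\sigma$. Let the smallest and largest letter probabilities be $e^{-\kappa}$ and $e^{-\kappa'}$, and put

$$h(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)+\kappa\delta .$$

Each fault can be realized by changing one letter. An adversary therefore turns the drawn stream into a *corrupted stream*.

**Lemma 10.** For $0<\delta\le1/2$ and every word $w$ of length $t$,

$$\mathbb P(\text{the corrupted stream starts with }w,\ F_t\le\delta t)\ \le\ e^{h(\delta)t}\pi(w)\ \le\ \pi(w)^{1-h(\delta)/\kappa'}.$$

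*Proof.* On this event, the drawn prefix agrees with $w$ outside a set of at most $\delta t$ positions. There are at most $e^{(h(\delta)-\kappa\delta)t}$ such sets. For each, agreement has probability at most $e^{\kappa\delta t}\pi(w)$. The second inequality follows from $\pi(w)\le e^{-\kappa't}$. ∎

**Theorem 11.** Let $P$ have finitely supported distributions.

1. If an implementation of $P$ has a DSM proof with margin $\delta$, then $\Delta_H(P)\le\max\{0,1-2\delta^2/\kappa\}$. If the proof is non-negative, the same bound holds for $\Delta_P(P)$.
2. If $\tau(P)<\delta\le1/2$, then $\Delta_H(P)\ge1-h(\delta)/\kappa'$.

Consequently, $P$ is DSM-provable if and only if $\Delta_H(P)<1$.

*Proof.* (1) Fix $\nu$ and $\sigma$, and run $P$ without faults. Each $M^W_t$ is then a function of the first $t$ letters. Choose $0<\delta'<\delta$ and $d\in(0,1)$ with $(1-d)\kappa<2\delta'^2$.

Let $B_t$ be the set of words of length $t$ on which $M^W_t\ge\delta't$ for some $W$. By inequality (1), $\pi(B_t)=O(e^{-2\delta'^2t})$. Hence

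$$\sum_t\sum_{w\in B_t}\pi(w)^d\le\sum_te^{(1-d)\kappa t}\pi(B_t)<\infty .$$

By Lemma 4, every diverging stream has a prefix in $B_t$ for infinitely many $t$. The tails of this sum therefore give covers of arbitrarily small weight, and the Hausdorff dimension is at most $d$.

Now suppose the proof is non-negative. By Lemma 4, every diverging stream lies in some $A_n$, the set of streams whose prefix of length $t$ is in $B_t$ for all $t\ge n$. For small $\rho$, cover $A_n$ by the cylinders of its shortest prefixes of probability at most $\rho$. These cylinders are disjoint, and each has probability greater than $e^{-\kappa}\rho$. Each also extends a word of $B_t$, where $t=\lceil\ln(1/\rho)/\kappa\rceil\ge n$. Their number is thus $O(\pi(B_t)/\rho)=O(\rho^{-d})$, so the packing dimension is at most $d$.

Letting $\delta'\to\delta$ proves both bounds.

(2) Choose $\delta_0$ with $\tau(P)<\delta_0<\delta$. The reserve for the rate $\delta_0$ is finite at some reachable configuration, since otherwise Lemma 7 and Theorem 5 would give $\tau(P)\ge\delta_0$.

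Take the adversary of Lemma 6. Its actions form a deterministic scheduler $\sigma$, and its corrupted stream always lies in $\operatorname{Div}(\nu,\sigma)$. For some $n$, the event $E=\{F_t\le\delta t\text{ for all }t\ge n\}$ has positive probability. By Lemma 10, every cover of $\operatorname{Div}(\nu,\sigma)$ by cylinders of length at least $n$ satisfies

$$\sum\pi(w)^{1-h(\delta)/\kappa'}\ge\mathbb P(E)>0 .$$

This proves the bound.

The final claim follows from Theorem 8, since $h(\delta)\to0$ as $\delta\to0$. ∎

## 7 The Role of Non-negativity

Theorems 5 and 11 give stronger conclusions for non-negative proofs. We show that this gap occurs in a small affine program. It is Program 1 of [1], with the doubling of $y$ moved into the inner loop.

```
1:  while x ≥ 1 do
2:      z := y;
3:      while z ≥ 0 do
4:          z := z − 1;
5:          x := x + r;
6:          y := 2·y
        od;
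7:      x := x − 1
    od
8:
```

*Figure 2. The program $P_{\rm sep}$, where $\mathbb P(r=1)=1/4$ and $\mathbb P(r=-1)=3/4$.*

**Theorem 12.** As written, $P_{\rm sep}$ has a linear DSM proof with margin $1/16$, and $\tau(P_{\rm sep})=1/16$. However,

$$\Delta_H(P_{\rm sep})<\Delta_P(P_{\rm sep})=1 .$$

No implementation of it has a non-negative DSM proof, and no implementation without nested loops has a DSM proof.

*Proof.* ***The linear proof.*** For the outer loop, take $(8x+\beta_\ell)/16$ with

$$(\beta_1,\dots,\beta_8)=(2,1,0,-1,-2,1,-1,1).$$

For the inner loop, take $(4z+\gamma_\ell)/16$ with

$$(\gamma_3,\dots,\gamma_7)=(0,-1,2,1,-1).$$

At label 5, the outer map changes by $(8r+3)/16$, which has mean $-1/16$ and spread 1. At label 7 it changes by $-5/16$. Every other change of either map within its loop is $-1/16$. Well-foundedness follows from the guards. So the margin is $1/16$, and $\Delta_H(P_{\rm sep})<1$ by Theorem 11.

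***The tolerance.*** Start with $y=1$, and let $m_n$ be the number of inner iterations in round $n$ of the outer loop. Then $m_1=2$ and $m_{n+1}\ge2^{m_n}$.

Let the adversary change each drawn $-1$ to $+1$ independently with probability $q>1/3$. The increments of $x$ at label 5 then have positive mean. The $n$ decrements at label 7 are negligible compared with $m_1+\dots+m_n$. By the strong law of large numbers, the program diverges with positive probability if $x$ is initially large enough.

At most a quarter of the steps are draws, so a.s. $\limsup F_t/t\le3q/16$. Letting $q\to1/3$ gives $\tau(P_{\rm sep})\le1/16$, and Theorem 5 gives equality.

***An attack in bursts.*** Start with $x=y=1$. In round $n$, let the adversary accept the first $\lfloor m_n/4\rfloor$ draws and force the rest to be $+1$. The inner loop raises $x$ by at least $m_n/2\ge1$, so the program never terminates. At the end of the accepted draws,

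$$\frac{F_t}{t}\le\frac{m_1+\dots+m_{n-1}}{\lfloor m_n/4\rfloor}\longrightarrow0 .$$

Thus $\liminf F_t/t=0$ on every run, and Theorem 5 excludes non-negative proofs.

Without nested loops, each loop body takes a bounded number of steps. Bounded differences and well-foundedness then bound each DSM-map below on its body, so adding a constant makes it non-negative. Such proofs are therefore excluded too.

***Packing dimension.*** Suppose the diverging set from the valuation above is a countable union of sets $A_i$, each of upper box dimension less than some $d<1$.

Put $\rho=e^{-\kappa't}$. Then $A_i$ meets $O(\rho^{-d})$ of the maximal cylinders of probability at most $\rho$, and every cylinder of length $t$ lies in one of these maximal cylinders. So the length-$t$ prefixes of $A_i$ have total probability $O(e^{-(1-d)\kappa't})$.

Choose $0<\delta\le1/2$ with $h(\delta)<(1-d)\kappa'$. By Lemma 10 and Borel–Cantelli, almost every run whose corrupted stream lies in some $A_i$ has $F_t>\delta t$ for all large $t$. This contradicts the attack in bursts. ∎

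## 8 The Complexity of DSM-Provability

Almost-sure termination is $\Pi^0_2$-complete [9]. DSM-provability lies one level higher.

**Theorem 13.** For affine programs with finite supports and rational probabilities, DSM-provability is $\Sigma^0_3$-complete. Hardness holds even for a.s. terminating programs without non-determinism.

*Proof.* ***Membership.*** By Theorem 5 and Lemmas 6 and 7, $P$ is DSM-provable exactly when there is a rational $\delta>0$ such that every reachable $s$ has a $k$ with $u_k(s)\ge1$. Reachability is recursively enumerable, and $u_k(s)$ is computable. So this is a $\Sigma^0_3$ condition.

***Hardness.*** Let $A$ be a $\Sigma^0_3$ set. Infiniteness of recursively enumerable sets is $\Pi^0_2$-complete [19]. So there are uniformly recursively enumerable sets $V_{e,i}$, for $i\ge1$, such that $e\in A$ exactly when some $V_{e,i}$ is infinite.

Let $j_n$ be the least $i\le n$ for which $V_{e,i}$ gains an element at stage $n$, or $n+1$ if there is none. Then $j_n$ is computable from $e$ and $n$, and

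$$e\in A\iff\liminf_n j_n<\infty .$$

We construct an affine program $P_e$. It initializes all its variables, including a clock variable $v$ set to 1. It increments $v$ at the start of every loop body, so $v$ stays within a constant factor of the elapsed time. In round $n=1,2,\dots$, it does the following:

1. computes $j_n$ by simulating a counter machine;
2. waits until $v$ has grown by a factor of at least $n$;
3. computes $L_n=\lceil v/j_n\rceil$ by repeated subtraction from a copy of $v$;
4. tosses up to $L_n$ fair coins, and halts at the first tail.

Since $L_n\ge1$, the program is a.s. terminating. From each valuation it has exactly one infinite run. On this run, let $C_t$ be the number of tosses in the first $t$ steps. To stay on this run, an adversary must override exactly the drawn tails. By the strong law of large numbers,

$$\tau(P_e)=\tfrac12\limsup_t C_t/t .$$

Let $t_n$ be the time at which the tosses of round $n$ begin. Then $L_n=\Theta(1+t_n/j_n)$, and each toss takes a bounded number of steps. If $j_n$ takes one value infinitely often, then $C_t/t$ is bounded away from 0 at the ends of those rounds.

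Otherwise $j_n\to\infty$. The waiting phase ensures $C_{t_n}=O(t_n/n)$. For $t_n\le t<t_{n+1}$ we get

$$C_t/t\le(C_{t_n}+L_n)/t_n\longrightarrow0 .$$

Thus $\tau(P_e)>0$ exactly when $e\in A$, and Theorem 8 completes the proof. ∎

It follows that Theorem 8 needs powerful operations, even when $P$ is affine.

**Corollary 14.** There is a fault-tolerant affine program such that no implementation with primitive recursive operations and finite rational distributions has a DSM proof by rational-valued primitive recursive maps. In particular, affine implementations with such distributions and rational linear DSM-maps do not suffice.

*Proof.* We show that having such an implementation and proof is a $\Sigma^0_2$ property. Guess $Q$, its marks, the maps and rational parameters. The conditions of Definition 1 at all reachable configurations form a $\Pi^0_1$ statement.

If they hold, then $Q$ is a.s. terminating, by Theorem 5 applied to $Q$ itself. So it has no infinite stretch of unmarked steps, and its contracted execution trees are computable and finitely branching. By König's lemma, they are isomorphic to those of $P$ exactly when all their finite truncations are. Hence every incorrect guess has a finite, checkable witness, and correctness of the guess is $\Pi^0_1$.

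If the corollary were false, the $\Sigma^0_3$-complete set of Theorem 13 would be $\Sigma^0_2$. ∎

## 9 Related Works

***Comparison with [1].*** DSMs and their soundness for a.s. termination are due to Huang et al. Theorem 5 extends their concentration argument to faults. To our knowledge, no converse was known. They motivate negative values by the difficulty of finding non-negative certificates. Theorem 12 shows that, within their rule, such certificates can fail to exist for every implementation. Their rule also allows an inner loop to be proved terminating by another method. Our characterization does not cover these mixed proofs.

***Supermartingale-based approaches.*** Difference-bounded ranking supermartingales give exponential tail bounds [4]. Weaker non-negativity conditions have been developed for lexicographic supermartingales [5, 6] and for $\omega$-regular properties [7], with results on soundness and synthesis. Majumdar and Sathiyanarayana [8] give sound and complete rules for a.s. termination, using certificates without a difference bound. Theorem 8 instead identifies the stronger property for which the existing DSM rule is complete, up to rewriting.

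***Adversarial randomness.*** Interventions in a coin-tossing process were studied by Lichtenstein, Linial and Saks [12]. Grover et al. [11] measure the resilience of strategies in stochastic systems by the number or frequency of disturbances needed to break them, and our tolerance is a measure of this kind. Recursion (3) combines two familiar ideas: the minimum-credit iteration for energy games [13], and the duality between total variation and functions of bounded spread. Our contribution is the exact equality with margins of DSM proofs, and the normal form that realizes it.

***Dimension and betting.*** Lutz [14] characterized Hausdorff dimension by betting strategies whose capital is unbounded. Athreya et al. [15] characterized packing dimension by strategies whose capital tends to infinity. This distinction is the source of our comparison in Sections 6 and 7. Fortnow and Lutz [16] relate dimension to prediction with additive loss, and Greenberg et al. [17] relate effective dimension to the density of changed bits. Our covering and counting estimates are standard in that literature. What is new is their connection with the well-foundedness condition of a termination rule.

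## 10 Conclusion

For finitely supported distributions and up to rewriting, DSM proofs characterize fault-tolerant termination, and their margins determine the exact tolerance. Two nested loops always suffice, while non-negative maps and unnested loops do not. Two problems remain open. One is to characterize DSM-provability for infinite supports, where Proposition 9 shows that tolerance is not enough. The other is to find natural classes of programs on which linear DSM-maps attain the tolerance without rewriting.

## References

1. M. Huang, H. Fu, K. Chatterjee, A. K. Goharshady. Modular verification for almost-sure termination of probabilistic programs. OOPSLA 2019. arXiv:1901.06087.
2. L. M. Ferrer Fioriti, H. Hermanns. Probabilistic termination: soundness, completeness, and compositionality. POPL 2015.
3. A. Chakarov, S. Sankaranarayanan. Probabilistic program analysis with martingales. CAV 2013.
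4. K. Chatterjee, H. Fu, P. Novotný, R. Hasheminezhad. Algorithmic analysis of qualitative and quantitative termination problems for affine probabilistic programs. POPL 2016.
5. K. Chatterjee, E. K. Goharshady, P. Novotný, J. Zárevúcky, Đ. Žikelić. On lexicographic proof rules for probabilistic termination. FM 2021. arXiv:2108.02188.
6. T. Takisaka, L. Zhang, C. Wang, J. Liu. Lexicographic ranking supermartingales with lazy lower bounds. CAV 2024. arXiv:2304.11363.
7. T. Takisaka, H. Qing, L. Zhang. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798, 2026.
8. R. Majumdar, V. R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. POPL 2025. arXiv:2404.19724.
9. B. L. Kaminski, J.-P. Katoen. On the hardness of almost-sure termination. MFCS 2015.
10. C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, Springer, 1998.
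11. K. Grover, M. Zubia, D. Chakraborty, M. Azeem, N. Jansen, J. Křetínský. Resilient strategies for stochastic systems: how much does it take to break a winning strategy? arXiv:2602.24191, 2026.
12. D. Lichtenstein, N. Linial, M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica*, 1989.
13. L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 2011.
14. J. H. Lutz. Dimension in complexity classes. *SIAM Journal on Computing*, 2003.
15. K. B. Athreya, J. M. Hitchcock, J. H. Lutz, E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM Journal on Computing*, 2007.
16. L. Fortnow, J. H. Lutz. Prediction and dimension. *Journal of Computer and System Sciences*, 2005.
17. N. Greenberg, J. S. Miller, A. Shen, L. B. Westrick. Dimension 1 sequences are close to randoms. *Theoretical Computer Science*, 2018. arXiv:1709.05266.
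18. P. Billingsley. Hausdorff dimension in probability theory. *Illinois Journal of Mathematics*, 1960.
19. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
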